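\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Hs}{\mathbb{H}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Dis}{\mathcal{D}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\hh}{\mathfrak{h}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title[Growth classes and enstrophy tails for SCBF equations]{Optimal growth in the comparison principle, and enstrophy tails, for stochastic convective Brinkman--Forchheimer equations}
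\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Hamilton--Jacobi--Bellman equation attached to
\[
du+[-\mu\Delta u+(u\cdot\nabla)u+\alpha u+\beta|u|^{r-1}u+\nabla p]\,dt=dW,\qquad \nabla\cdot u=0,
\]
on $\T^d$, $d\in\{2,3\}$, for $r>3$, or $r=3$ with $4\beta\mu>1$. Its comparison principle is known for functions of polynomial growth in the $H^1$ norm. We ask how much growth it tolerates. Let $\Theta\ge1$ be nondecreasing. We prove that comparison holds at growth $\exp\Theta(\|y\|_{H^1})$, for all covariances $Q$ of finite $H^1$ trace and all Hamiltonians obeying the usual structure conditions, if and only if
\[
\int_1^\infty \frac{R^{\gamma-1}}{\Theta(R)}\,dR=\infty,\qquad \gamma=\frac{4r}{r+1}.
\]
For $r>3$, smoothness of the noise does not restore the exponent $r+1$ suggested by finite-dimensional truncations. Once the range of $Q^{1/2}$ contains one plane wave, comparison fails at growth $\exp(C\|y\|_{H^1}^{8r/(r+3)})$. This exponent stays below $8$ however strong the absorption is. The cause is a thin stagnation layer. For such noise, the same layer gives the lower bound $\exp(-CR^{8r/(r+3)})$ for the probability that $\|\nabla u\|_{L^2}$ reaches a large value $R$ in the uncontrolled flow. We prove a matching upper bound for $r>3$, single-mode noise and zero initial velocity.
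\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
This article determines how fast viscosity sub- and supersolutions of the Hamilton--Jacobi--Bellman (HJB) equation for stochastic convective Brinkman--Forchheimer (SCBF) flow may grow before comparison fails. It relates the answer to the probability of large enstrophy.

\subsection{The model}
Let $\T^d=(\R/2\pi\mathbb{Z})^d$ with $d\in\{2,3\}$, and let $\mu,\alpha,\beta,T>0$. After applying the Leray projection $\mathcal P$, the controlled SCBF equations become
\begin{equation}\label{spde}
dY=(-\G(Y)+f)\,dt+dW,\qquad \G(y)=-\mu\Delta y+\alpha y+\mathcal P\big[(y\cdot\nabla)y+\beta|y|^{r-1}y\big].
\end{equation}
Here $f$ is the control force and $W$ is a Wiener process with covariance $Q$. The spaces $\Hs$ and $\V$ consist of the divergence-free fields in $L^2$ and $H^1$, and $\Lambda=I-\Delta$. Throughout the paper,
\begin{equation}\label{par}
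r>3,\qquad\text{or}\qquad r=3\ \text{ and }\ 4\beta\mu>1 .
\end{equation}

\subsection{The HJB equation and the question}
Dynamic programming for \eqref{spde} leads to
\begin{equation}\label{hjb}
u_t+\Lop u+F(t,y,Du)=0\ \text{ in }(0,T)\times\V,\qquad \Lop u=\tfrac12\Tr(QD^2u)-(\G(y),Du).
\end{equation}
Gautam and Mohan \cite[Theorem 5.11]{GM1} proved comparison for \eqref{hjb} when $\Tr(\Lambda Q)<\infty$ and $r>3$, or $r=3$ with $2\beta\mu\ge1$. Their sub- and supersolutions grow polynomially in $\|y\|_\V$, as in the theory without absorption. A superlinear restoring force should permit much faster growth. Indeed $(\G(y),y)\ge c\|y\|_{L^2}^{r+1}$, so $\exp(c'\|y\|_{L^2}^{r+1})$ is a Lyapunov function for small $c'$. In a Galerkin truncation all norms are equivalent, and this suggests the exponent $r+1$. We ask:
\begin{quote}
\emph{What is the largest growth in $\|y\|_\V$ that the comparison principle allows, and how much of the absorption does it reflect?}
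\end{quote}

\subsection{Literature survey}
For the heat equation the question goes back to Tychonoff \cite{Ty}. T\"acklind \cite{Ta} showed, for $\Theta(R)/R$ nondecreasing, that $|u|\le Ce^{\Theta(|x|)}$ is a uniqueness class exactly when $\int^\infty R\,dR/\Theta(R)=\infty$.

The viscosity framework for \eqref{hjb} comes from the work of Gozzi, Sritharan and \'Swi\k{e}ch \cite{GSS} on the two-dimensional Navier--Stokes equations; see also \cite[Section 3.13]{FGS}. The sequels to \cite{GM1} on large deviations \cite{GM2} and on verification \cite{GM3} work with bounded or polynomially growing solutions. Hutzenthaler and Link \cite{HL} prove uniqueness for Kolmogorov equations in Hilbert spaces under an abstract sufficient growth condition. We know of no necessary and sufficient growth condition for the HJB equation of a fluid model.

Exponential moment bounds for \eqref{spde} were obtained in \cite[Proposition 4.4]{GM2}, in dimension three under a lower bound on $\mu$ in terms of $\alpha$ and $\beta$. For scalar reaction--diffusion equations, Moinat and Weber \cite{MW} showed that superlinear damping makes the tails of the supremum norm lighter than Gaussian, with an exponent that grows linearly in the degree of the damping. Gradients behave differently, as we shall see. Thin fronts are also expected to govern gradient tails in Burgers turbulence, on the basis of formal instanton computations \cite{BFKL}.

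\subsection{Comparison with the work \cite{GM1} and our contribution}
Set
\begin{equation}\label{exponents}
\theta=\frac{r-1}{r+1},\qquad \gamma_\sigma=2+2\sigma\theta,\qquad \gamma_1=\frac{4r}{r+1},\qquad \gamma_*=\frac{8r}{r+3}.
\end{equation}
Fix $\sigma\in[1,\frac{2r}{r+1})$. The case $\sigma=1$ is the setting of \cite{GM1}. We prove the following.
\begin{enumerate}
\item Comparison holds at growth $e^{\Theta(\|y\|_\V)}$, for all $Q$ with $\Tr(\Lambda^\sigma Q)<\infty$ and all $F$ satisfying Hypothesis \ref{hypF}, if and only if
\begin{equation}\label{test}
\int_1^\infty\frac{R^{\gamma_\sigma-1}}{\Theta(R)}\,dR=\infty
\end{equation}
(Theorems \ref{comp} and \ref{nec}). The weight $\Theta\ge1$ need only be nondecreasing. Thus $R^{\gamma_\sigma}\log R$ is allowed and $R^{\gamma_\sigma}(\log R)^{1+\eps}$ is not. Formally setting $r=1$ gives T\"acklind's condition.
\item If $\Tr(\Lambda Q)<\infty$ and the range of $Q^{1/2}$ contains one plane wave, then comparison fails for $F=0$ at growth $\exp(C\|y\|_\V^{\gamma_*})$ (Theorem \ref{layer}). We have $\gamma_*<8$ always, and $\gamma_*<r+1$ exactly when $r>3$.
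\item The same exponents govern the tails of the enstrophy (Theorem \ref{tails}). For $r>3$, the uncontrolled flow started from rest and driven by a single plane wave satisfies
\[
e^{-CR^{\gamma_*}}\le\Prob\Big(\sup_{t\le T}\|\nabla Y(t)\|_{L^2}\ge R\Big)\le e^{-cR^{\gamma_*}}\quad\text{for large }R.
\]
\end{enumerate}
By Lemma \ref{agree}, the first result contains the comparison theorem of \cite{GM1}.

\subsection{Difficulties, strategies and approaches}
The following heuristic explains the exponents. Viscosity and absorption balance on a field of amplitude $a$ and length scale $\ell=a^{-(r-1)/2}$. Oscillations of this kind that fill the torus have $\|\nabla y\|_{L^2}\approx a/\ell$. A noise at the limit of the class $\sigma=1$ creates them with action about $a^2\ell^{-4}=(a/\ell)^{\gamma_1}$. A smooth noise cannot do this. But a large multiple of $\sin x$, flattened by the absorption, leaves a layer of width $\ell$ around each zero. The action is again $a^2\ell^{-4}$, while now $\|\nabla y\|_{L^2}\approx a\ell^{-1/2}$. This gives $\gamma_*$.

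In \cite{GM1} the term $\int|y|^{r-1}|\nabla y|^2$ serves to absorb the convection. We also use it to bound the low frequencies of $y$ (Lemma \ref{interp}). This shows that each dyadic block of the noise matters only on one range of $\|y\|_\V$, which turns the trace condition into the integral test. The counterexamples are explicit classical subsolutions, supported in tubes that escape to infinity as $t\uparrow T$.

\subsection{Limitations and open directions}
Our counterexamples are subsolutions. They disprove comparison, and we do not claim that they produce two distinct solutions. We do not address existence. For a fixed smooth covariance that reaches a plane wave, we locate the critical exponent for comparison only between $\sup_\sigma\gamma_\sigma$ and $\gamma_*$. Theorem \ref{tails}(iii) suggests the upper value.

\subsection{Organization of the paper}
Section \ref{sec2} contains the estimates on $\G$ and the definitions. A Lyapunov function is constructed in Section \ref{sec3} and used in Section \ref{sec4} to prove comparison. Section \ref{sec5} gives the counterexamples and Section \ref{sec6} the tail bounds. The appendix reconciles our definition of solution with that of \cite{GM1}.

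\section{Functional framework}\label{sec2}
\subsection{Function spaces}
No zero-mean condition is imposed. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $\Hs$, and put $\|y\|_\V^2=\|y\|^2+\|\nabla y\|^2$ and $\V_2=D(\Lambda)=\Hs\cap H^2$. The open ball of $\V$ with center $0$ and radius $R$ is $B_R$. Its closure is compact in $\Hs$. For $\lambda\ge1$, let $\Pi_\lambda$ be the Fourier projection onto the eigenvalues of $\Lambda$ not exceeding $\lambda$, and let $\Pi_\lambda^\perp=I-\Pi_\lambda$. For $y\in\V_2$ define
\[
\Dis(y)=\|\Lambda y\|^2+\int_{\T^d}|y|^{r-1}\big(|y|^2+|\nabla y|^2\big).
\]
Unnumbered constants $c,C>0$ may change from line to line.

\subsection{Estimates for the drift}
The next lemma is a version of standard estimates. The constant $4\beta\mu$ is the one in the regularity theory of Hajduk and Robinson \cite{HR}.

\begin{lemma}\label{drift}
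There is $c_1>0$ such that, for $y,z\in\V_2$ and $w=y-z$,
\begin{align}
(\G(y),\Lambda y)&\ge c_1\Dis(y)-C\|y\|_\V^2,\label{coer}\\
(\G(y)-\G(z),w)&\ge c_1\Big(\|w\|_\V^2+\int|z|^{r-1}|w|^2\Big)-C\|w\|^2,\label{mono}\\
\|\G(y)\|&\le C(1+\Dis(y))^{r/(r+1)}.\label{size}
\end{align}
Moreover $\G:\V_2\to\Hs$ is weakly sequentially continuous.
\end{lemma}
\begin{proof}
By \eqref{par} there are $\mu'<\mu$, $\beta'<\beta$ and $C_0$ with $a^2/(4\mu')\le\beta'a^{r-1}+C_0$ for all $a\ge0$. Hence
\[
|((y\cdot\nabla)y,\Lambda y)|=|((y\cdot\nabla)y,\Delta y)|\le\mu'\|\Delta y\|^2+\int(\beta'|y|^{r-1}+C_0)|\nabla y|^2 .
\]
Integration by parts gives $(|y|^{r-1}y,\Lambda y)\ge\int|y|^{r-1}(|y|^2+|\nabla y|^2)$, and \eqref{coer} follows.

Let $z_\tau=z+\tau w$. For each $\tau\in[0,1]$ the convective contribution to \eqref{mono} equals $-((w\cdot\nabla)w,z_\tau)$. Its modulus is at most $\mu'\|\nabla w\|^2+\int(\beta'|z_\tau|^{r-1}+C_0)|w|^2$. The absorption contributes at least $\beta\int_0^1\!\int|z_\tau|^{r-1}|w|^2\,d\tau$. Average in $\tau$ and use $\int_0^1|z_\tau|^{r-1}d\tau\ge c|z|^{r-1}$ to obtain \eqref{mono}.

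The linear and convective parts of $\G(y)$ have norm at most $C\Dis(y)^{1/2}$. Since $H^1\subset L^4$, we have $\|y\|_{L^{2r}}^r\le C\||y|^{(r+1)/2}\|_{H^1}^{2r/(r+1)}\le C\Dis(y)^{r/(r+1)}$. This proves \eqref{size}. The last assertion follows from the compact embedding of $\V_2$ in $L^\infty\cap H^1$.
\end{proof}

\subsection{An interpolation inequality}
\begin{lemma}\label{interp}
For $y\in\V_2$ and $\lambda\ge1$,
\begin{equation}\label{lowhigh}
\|\Pi_\lambda y\|_\V^2\le C\lambda^\theta\Dis(y)^{1-\theta},\qquad \|\Pi_\lambda^\perp y\|_\V^2\le\lambda^{-1}\Dis(y).
\end{equation}
Consequently
\begin{equation}\label{super}
\|y\|_\V^{2(1+\theta)}\le C\Dis(y).
\end{equation}
\end{lemma}
\begin{proof}
The second bound in \eqref{lowhigh} is immediate. For $a>0$ put $y^a=y\min\{1,a/|y|\}$. Then $|y^a|\le a$ and
\[
\|y-y^a\|_{H^1}^2\le4\int_{\{|y|>a\}}(|y|^2+|\nabla y|^2)\le4a^{1-r}\Dis(y).
\]
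The Fourier projection acts on all vector fields, so $\|\Pi_\lambda y\|_\V^2\le C(\lambda a^2+a^{1-r}\Dis(y))$. Choose $a^{r+1}=\Dis(y)/\lambda$. For \eqref{super}, take $\lambda=\Dis(y)^{\theta/(1+\theta)}$ if $\Dis(y)\ge1$, and use $\|y\|_\V^2\le\Dis(y)$ otherwise.
\end{proof}

\subsection{Hypotheses and viscosity solutions}
\begin{hypothesis}\label{hypQ}
$Q$ is nonnegative and self-adjoint on $\Hs$, and $\Tr(\Lambda^\sigma Q):=\|\Lambda^{\sigma/2}Q^{1/2}\|_{HS}^2$ is finite for a given $\sigma\in[1,1+\theta)$.
\end{hypothesis}

\begin{hypothesis}\label{hypF}
$F:[0,T]\times\V\times\Hs\to\R$ is continuous in $t$, and there are subadditive moduli $\omega,\omega_R$ such that
\begin{align}
|F(t,y,p)-F(t,z,p)|&\le\omega_R\big((1+\|p\|)\|y-z\|_\V\big)\quad\text{for }y,z\in B_R,\label{F1}\\
|F(t,y,p)-F(t,y,q)|&\le\omega\big((1+\|y\|_\V)\|p-q\|\big).\label{F2}
\end{align}
\end{hypothesis}
These conditions follow from \cite[Hypothesis 5.10]{GM1}. They make $F$ jointly continuous. Subadditivity gives $\omega(a)\le\eta+C_\eta a$ for every $\eta>0$, and likewise for $\omega_R$.

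The definition in \cite{GM1} uses global extrema and test functions of polynomial growth. It can be vacuous for faster growing functions, so we use its local form. A \emph{test function} is
\[
\psi(t,y)=\varphi(t,y)+\hh(t)h(\|y\|_\V^2).
\]
Here $\varphi\in C^{1,2}((0,T)\times\Hs)$ has uniformly continuous derivatives on bounded closed sets, $\hh\in C^1(0,T)$ is positive, and $h\in C^2([0,\infty))$ has $h'>0$. For $y\in\V_2$, the derivatives of the radial part are understood as
\[
Dh(\|y\|_\V^2)=2h'\Lambda y,\qquad \Tr\big(QD^2h(\|y\|_\V^2)\big)=2h'\Tr(\Lambda Q)+4h''\|Q^{1/2}\Lambda y\|^2 .
\]
A \emph{cylinder} is a set $J\times B_R$, with $J\subset(0,T)$ an open interval.

\begin{definition}\label{defvisc}
A weakly sequentially upper semicontinuous function $u:(0,T]\times\V\to\R$ is a \emph{subsolution} of \eqref{hjb} if the following holds. Whenever $u-\psi$ attains its maximum over a cylinder at a point $(t,y)$ of that cylinder, for a test function $\psi$, we have $y\in\V_2$ and $\psi_t+\Lop\psi+F(t,y,D\psi)\ge0$ there. A function $v$ is a \emph{supersolution} if $-v$ is a subsolution for the Hamiltonian $-F(t,y,-p)$.
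\end{definition}

A \emph{weight} is a nondecreasing function $\Theta:[0,\infty)\to[1,\infty)$. We say that \emph{comparison holds at growth $e^\Theta$} if $u\le v$ on $(0,T]\times\V$ for every subsolution $u$ and supersolution $v$ such that
\begin{equation}\label{growth}
u(T,\cdot)\le v(T,\cdot),\qquad u(t,y),\,-v(t,y)\le Ce^{\Theta(\|y\|_\V)}\ \text{ for some }C .
\end{equation}

\section{A Lyapunov function adapted to the noise}\label{sec3}
\begin{proposition}\label{lyap}
Assume Hypothesis \ref{hypQ}. There are $c_2>0$ and $\Phi\in C^2([0,\infty))$, with $\Phi\ge1$ and $\Phi'>0$, such that
\begin{equation}\label{Phiint}
\int_1^\infty\frac{R^{\gamma_\sigma-1}}{\Phi(R^2)}\,dR<\infty
\end{equation}
and such that $\Psi(y)=\exp\Phi(\|y\|_\V^2)$ has the following property. For every $K\ge0$ there is $K'\ge0$ with
\begin{equation}\label{lyapineq}
\Lop\Psi(y)+K(1+\|y\|_\V)\|D\Psi(y)\|\le K'-c_2\Dis(y),\qquad y\in\V_2 .
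\end{equation}
\end{proposition}
\begin{proof}
Write $s=\|y\|_\V^2$, $\Dis=\Dis(y)$ and $\Gamma=\|Q^{1/2}\Lambda y\|^2$.

\textbf{Step-I:} \emph{A bound for $\Gamma$.}
For $j\ge0$, let $P_j$ project onto the eigenvalues of $\Lambda$ in $[2^j,2^{j+1})$, and let $\tau_j=\|Q^{1/2}\Lambda^{\sigma/2}P_j\|_{HS}^2$. Then $\sum\tau_j<\infty$. Put
\[
\kappa=(1+s)^\theta,\qquad x_j=2^j/\kappa,\qquad \nu=\tfrac12(1+\theta-\sigma)\in(0,\tfrac12),\qquad m_j(s)=(x_j+x_j^{-1})^{-\nu}.
\]
Suppose $s\ge1$. By \eqref{super}, $\Dis^\theta\ge c\kappa^{1+\theta}$. So \eqref{lowhigh} gives $\|P_jy\|_\V^2\le C\Dis\kappa^{-1}\min\{x_j^\theta,x_j^{-1}\}$, and
\[
\|Q^{1/2}\Lambda P_jy\|^2\le\tau_j2^{j(1-\sigma)}\|P_jy\|_\V^2
\le C\tau_j\Dis\kappa^{-\sigma}\min\{x_j^{2\nu},x_j^{-\sigma}\}\le C\tau_j\Dis\kappa^{-\sigma}m_j^2 .
\]
The sum $\sum_jm_j(s)$ is bounded uniformly in $s$. The triangle and Cauchy--Schwarz inequalities yield
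\begin{equation}\label{Gam}
\Gamma\le C_1\frac{\eps(s)}{(1+s)^{\sigma\theta}}\,\Dis\quad(s\ge1),\qquad \eps(s):=\sum_{j\ge0}(\tau_j+2^{-j})m_j(s).
\end{equation}
The function $\eps$ is positive and $C^1$, and $(1+s)|\eps'|\le\nu\theta\eps$. Since $\int_0^\infty m_j(s)\,ds/(1+s)$ is bounded uniformly in $j$,
\begin{equation}\label{epsint}
\int_0^\infty\frac{\eps(s)}{1+s}\,ds<\infty .
\end{equation}

\textbf{Step-II:} \emph{Choice of $\Phi$.}
Let $\Phi(0)=1$ and $\Phi'(s)=c_1(1+s)^{\sigma\theta}/(4C_1\eps(s))$. Then $0<(1+s)\Phi''/\Phi'\le C$. It follows that $\Phi(s)\ge\frac s2\Phi'(\frac s2)\ge cs\Phi'(s)$. The integral in \eqref{Phiint} equals $\frac12\int_1^\infty s^{\sigma\theta}ds/\Phi(s)$, which is finite by \eqref{epsint}.

\textbf{Step-III:} \emph{The differential inequality.}
With $h=e^\Phi$ we have
\[
\Lop\Psi=h'(s)\big[\Tr(\Lambda Q)+2(\Phi'+\Phi''/\Phi')\Gamma-2(\G(y),\Lambda y)\big].
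\]
Since $\Gamma\le s\Tr(\Lambda Q)$, the term $\Gamma\Phi''/\Phi'$ is bounded. For the same reason, and by \eqref{Gam}, $2\Phi'\Gamma\le\frac{c_1}2\Dis+C$ for all $s$. Young's inequality gives $2K(1+\|y\|_\V)\|\Lambda y\|\le\frac{c_1}2\Dis+C_K(1+s)$. By \eqref{coer}, the left side of \eqref{lyapineq} is therefore at most
\begin{equation}\label{lastlyap}
h'(s)\big[C_K(1+s)-c_1\Dis\big].
\end{equation}
By \eqref{super}, $C_K(1+s)\le\frac{c_1}2\Dis$ for large $s$. As $h'\ge\Phi'(0)>0$, this proves \eqref{lyapineq}.
\end{proof}

\section{The comparison principle}\label{sec4}
\begin{theorem}\label{comp}
Assume Hypotheses \ref{hypQ} and \ref{hypF}. If the weight $\Theta$ satisfies \eqref{test}, then comparison holds for \eqref{hjb} at growth $e^\Theta$.
\end{theorem}

Once the problem is localized, the proof follows the doubling and projection method of Lions \cite{Li}, as adapted in \cite{GSS,GM1}.

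\begin{proof}
Suppose that \eqref{growth} holds and that $u>v$ at some point $(\hat t,\hat y)$.

\textbf{Step-I:} \emph{Localization.}
Choose $\eta>0$ with $(u-v)(\hat t,\hat y)>2\eta/\hat t$. Choose $K$ with $\omega(a)\le\eta/(2T^2)+Ka$, and take $\Psi,K'$ from Proposition \ref{lyap}. Set
\[
b(t,y)=\delta\big(\Psi(y)+K'(T-t)\big)+\eta/t,\qquad U=u-b,\qquad V=v+b,
\]
with $\delta>0$ so small that $U>V$ at $(\hat t,\hat y)$. By \eqref{test} and \eqref{Phiint}, $\liminf_{R\to\infty}\Theta(R)/\Phi(R^2)=0$. We can thus fix $R>\|\hat y\|_\V$ such that $U<V$ when $\|y\|_\V=R$. Also $U<V$ when $t=T$.

On $(0,T]\times\overline B_R$, with the topology of $\Hs$, the functions $U$ and $-V$ are upper semicontinuous and bounded above. They tend uniformly to $-\infty$ as $t\downarrow0$. We shall use the following observation, and its analogue for $V$:
\begin{equation}\label{strong}
\text{if }(t_n,y_n)\to(t,y)\text{ in this set and }U(t_n,y_n)\to U(t,y),\text{ then }y_n\to y\text{ in }\V .
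\end{equation}
Indeed, $u$ and $-\Psi$ are both upper semicontinuous. So $\Psi(y_n)\to\Psi(y)$, and hence $\|y_n\|_\V\to\|y\|_\V$.

\textbf{Step-II:} \emph{The inequality satisfied by $U$.}
Let $U-\varphi$ attain its maximum over $J\times B_R$ at $(t,y)$, where $\varphi$ is as in the definition of a test function. Test $u$ with $\varphi+b$. By \eqref{F2} and \eqref{lyapineq},
\begin{equation}\label{strict}
\varphi_t+\tfrac12\Tr(QD^2\varphi)-(\G(y),D\varphi)+F(t,y,D\varphi)\ge\frac{\eta}{2T^2}+\delta c_2\Dis(y).
\end{equation}
Consider a sequence of such functions and points. Suppose that the points converge in $(0,T)\times\V$, that $D\varphi$ converges in $\Hs$, and that $\varphi_t$ and $\Tr(QD^2\varphi)$ converge. By \eqref{size} and \eqref{strict}, $\Dis$ stays bounded. The points therefore converge weakly in $\V_2$. By Lemma \ref{drift}, inequality \eqref{strict} passes to the limit once its last term is dropped. The symmetric statement holds for $V$.

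\textbf{Step-III:} \emph{Doubling the variables.}
Let $(\bar t,\bar\tau,\bar y,\bar z)$ maximize
\[
U(t,y)-V(\tau,z)-\frac{\|y-z\|^2}{2\eps}-\frac{(t-\tau)^2}{2\eps'}
\]
over $(0,T]^2\times\overline B_R^2$. We use the standard penalization lemma \cite[Lemma 3.1 and Proposition 3.7]{CIL} together with \eqref{strong}, and pass to subsequences. As $\eps'\to0$, the maximizers converge in $\R^2\times\V^2$ to a point $(t_\eps,t_\eps,y_\eps,z_\eps)$ that maximizes the problem with $t=\tau$. As $\eps\to0$, we have $\|y_\eps-z_\eps\|^2/\eps\to0$, and $(t_\eps,y_\eps)$ and $(t_\eps,z_\eps)$ converge in $\R\times\V$ to a maximizer of $U-V$. By Step-I, that maximizer lies in $(0,T)\times B_R$. So for small $\eps$, and then small $\eps'$, the point $(\bar t,\bar\tau,\bar y,\bar z)$ lies in $(0,T)^2\times B_R^2$. Put $p=(\bar y-\bar z)/\eps$ and $a=(\bar t-\bar\tau)/\eps'$.

\textbf{Step-IV:} \emph{Reduction to finite dimensions.}
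Write $\Pi=\Pi_\lambda$ and define
\begin{align*}
\widetilde U(t,y)&=U(t,y)-(\Pi^\perp p,y)-\tfrac2\eps\|\Pi^\perp(y-\bar y)\|^2,&
\widehat U(t,\xi)&=\max_{y\in\overline B_R,\ \Pi y=\xi}\widetilde U(t,y),\\
\widetilde V(\tau,z)&=V(\tau,z)-(\Pi^\perp p,z)+\tfrac2\eps\|\Pi^\perp(z-\bar z)\|^2,&
\widehat V(\tau,\xi)&=\min_{z\in\overline B_R,\ \Pi z=\xi}\widetilde V(\tau,z).
\end{align*}
By compactness, $\widehat U$ and $-\widehat V$ are upper semicontinuous on $(0,T)\times\Pi B_R$. Expanding $\|\Pi^\perp(y-z)\|^2$ at $(\bar y,\bar z)$ shows that
\[
\widehat U(t,\xi)-\widehat V(\tau,\xi')-\frac{\|\xi-\xi'\|^2}{2\eps}-\frac{(t-\tau)^2}{2\eps'}
\]
is maximal at $(\bar t,\bar\tau,\Pi\bar y,\Pi\bar z)$. It also shows that $\bar y$ and $\bar z$ are the only optimizers in $\widehat U(\bar t,\Pi\bar y)$ and $\widehat V(\bar\tau,\Pi\bar z)$.

The theorem of sums \cite[Theorem 3.2]{CIL} provides symmetric matrices $X\le X'$ on $\R\times\Pi\Hs$ with the following property. The triple $(a,\Pi p,X)$ lies in the closed superjet of $\widehat U$ at $(\bar t,\Pi\bar y)$, and $(a,\Pi p,X')$ lies in the closed subjet of $\widehat V$ at $(\bar\tau,\Pi\bar z)$.

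Thus there are $C^2$ functions $\varphi_n$ touching $\widehat U$ from above at points $(t_n,\xi_n)\to(\bar t,\Pi\bar y)$, with $\widehat U(t_n,\xi_n)\to\widehat U(\bar t,\Pi\bar y)$, whose derivatives there converge to $(a,\Pi p,X)$. We may take the touching to be global, because $\widehat U$ is bounded above. Let $y_n$ realize $\widehat U(t_n,\xi_n)$. Uniqueness of the optimizer and \eqref{strong} give $y_n\to\bar y$ in $\V$. Apply Step-II to
\[
\varphi_n(t,\Pi y)+(\Pi^\perp p,y)+\tfrac2\eps\|\Pi^\perp(y-\bar y)\|^2,
\]
and argue in the same way for $V$. Writing $X_0\le X_0'$ for the spatial blocks of $X,X'$, we obtain $\bar y,\bar z\in\V_2$ and
\begin{align*}
a+\tfrac12\Tr(Q\Pi X_0\Pi)+\tfrac2\eps\Tr(Q\Pi^\perp)-(\G(\bar y),p)+F(\bar t,\bar y,p)&\ge\frac\eta{2T^2},\\
a+\tfrac12\Tr(Q\Pi X_0'\Pi)-\tfrac2\eps\Tr(Q\Pi^\perp)-(\G(\bar z),p)+F(\bar\tau,\bar z,p)&\le-\frac\eta{2T^2}.
\end{align*}

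\textbf{Step-V:} \emph{The contradiction.}
Subtract these inequalities, let $\lambda\to\infty$, use \eqref{mono}, and then let $\eps'\to0$. With $w=y_\eps-z_\eps$, condition \eqref{F1} gives
\begin{align*}
\frac\eta{T^2}+\frac{c_1}\eps\|w\|_\V^2
&\le\frac C\eps\|w\|^2+\omega_R\Big(\Big(1+\frac{\|w\|}\eps\Big)\|w\|_\V\Big)\\
&\le\frac\eta{2T^2}+\frac{c_1}\eps\|w\|_\V^2+C\Big(\eps+\frac{\|w\|^2}\eps\Big),
\end{align*}
with $C$ independent of $\eps$. Letting $\eps\to0$ yields $\eta\le0$, which is false.
\end{proof}

\begin{remark}
If $Q=0$, the bound \eqref{lastlyap} holds for every increasing $h$. The proof then gives comparison for every weight. So the growth restriction is due entirely to the noise.
\end{remark}

\section{Failure of the comparison principle}\label{sec5}
In this section $F=0$. We construct nonzero subsolutions $u\ge0$ with $u(T,\cdot)=0$. Since $v=0$ is a supersolution, each of them violates comparison.

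\subsection{Subsolutions supported in a tube}
The following lemma is an analytic form of the Girsanov lower bound for the probability of following a controlled path.

\begin{lemma}\label{tube}
Assume $\Tr(\Lambda Q)<\infty$. On $[0,T)$, let $z$ be an $\Hs$-valued $C^1$ function, $k$ an $\Hs$-valued continuous function, $\rho$ a real $C^1$ function and $m$ a real continuous function. Put $\mathcal T_t=\{y\in\V:\|y-z(t)\|^2<\rho(t)\}$. Suppose that $\inf_{\mathcal T_t}\|y\|_\V\to\infty$ as $t\uparrow T$, and that
\begin{equation}\label{tubecond}
\rho'+2\big(z'+\G(y)-Q^{1/2}k,\,w\big)-\Tr Q+m(\rho-\|w\|^2)\ge0
\end{equation}
for all $t<T$ and $y\in\mathcal T_t\cap\V_2$, where $w=y-z(t)$. Define $u(T,\cdot)=0$ and
\[
u(t,y)=E(t)\big(\rho(t)-\|y-z(t)\|^2\big)_+^3,\qquad E(t)=\exp\int_0^t\big(3m+\tfrac34\|k\|^2\big).
\]
Then $u_t+\Lop u\ge0$ on $[0,T)\times\V_2$, and $u$ is a weakly sequentially continuous subsolution.
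\end{lemma}
\begin{proof}
The function $u$ is $C^{1,2}$ on $[0,T)\times\Hs$, and its derivatives vanish off the tube. In the tube, put $S=\rho-\|w\|^2$ and $q=\|Q^{1/2}w\|$. Then
\begin{align*}
E^{-1}(u_t+\Lop u)&=\big(3m+\tfrac34\|k\|^2\big)S^3+3S^2\big[\rho'+2(z'+\G(y),w)-\Tr Q\big]+12Sq^2\\
&\ge S\big(\tfrac34\|k\|^2S^2-6\|k\|Sq+12q^2\big)=\tfrac34S\big(\|k\|S-4q\big)^2\ge0 .
\end{align*}
On each ball of $\V$, $u$ vanishes for $t$ near $T$. This and the compact embedding $\V\subset\Hs$ give the continuity.

Let $u-\psi$ have a maximum over a cylinder at $(t,y)$. The first-order condition reads $2\hh h'(y,\xi)_\V=(Du-D\varphi,\xi)$ for all $\xi\in\V$. Hence $y\in\V_2$ and $D\psi=Du$. Also $\psi_t=u_t$. Let $(e_i)$ be an orthonormal basis of $\Hs$. Summing the second-order conditions in the directions $Q^{1/2}e_i\in\V$ gives $\Tr(QD^2\psi)\ge\Tr(QD^2u)$. Thus $\psi_t+\Lop\psi\ge0$.
\end{proof}

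\subsection{Necessity of the integral condition}
\begin{theorem}\label{nec}
Let $\sigma\in[1,1+\theta)$, and let $\Theta$ be a weight for which the integral in \eqref{test} is finite. There is a covariance $Q$, diagonal in the real Fourier basis and with $\Tr(\Lambda^\sigma Q)<\infty$, such that comparison fails for $F=0$ at growth $e^\Theta$.
\end{theorem}
\begin{proof}
Write $\gamma=\gamma_\sigma$. Let $e_j$ be the field $\sin(n_j\xi_1)\mathbf e_2$, normalized in $\Hs$, where
\[
n_j=2^j,\qquad a_j=n_j^{2/(r-1)},\qquad R_j=a_jn_j=n_j^{1/\theta}.
\]
Note that $a_{j+1}\le2a_j$ and $a_j^{r-1}=n_j^2$.

\textbf{Step-I:} \emph{The path.}
For $\eta>0$ put $t_j=T-\eta n_j^{-2}$ and $I_j=[t_j,t_{j+1}]$. Fix a smooth $\chi:[0,1]\to[0,1]$ equal to $0$ near $0$ and to $1$ near $1$. On $I_j$ define
\[
z=(1-\chi_j)a_je_j+\chi_ja_{j+1}e_{j+1},\qquad \chi_j=\chi\Big(\frac{t-t_j}{|I_j|}\Big),\qquad \rho=\frac1{16}\Big(\frac\eta{T-t}\Big)^{2/(r-1)} .
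\]
There $\|z\|\ge a_j/\sqrt2$ and $a_j^2/16\le\rho\le a_j^2/4$. Projecting onto the span of $e_j$ and $e_{j+1}$ gives
\begin{equation}\label{far}
\|y\|_\V\ge n_ja_j\big(2^{-1/2}-\tfrac12\big)\ge R_j/5\qquad(t\in I_j,\ y\in\mathcal T_t).
\end{equation}
Since $z$ is a shear flow, $(z\cdot\nabla)z=0$ and $\|\G(z)\|\le Ca_jn_j^2$. By \eqref{mono}, $2(\G(y),w)\ge-C_2a_j^2n_j^2$ in the tube, with $C_2$ independent of $\eta$ and $j$. On the other hand $\rho'\ge a_j^2n_j^2/(8(r-1)\eta)$. Fix $\eta$ so small that
\begin{equation}\label{room}
\rho'+2(\G(y),w)\ge a_j^2n_j^2\qquad(t\in I_j,\ y\in\mathcal T_t\cap\V_2).
\end{equation}

\textbf{Step-II:} \emph{The noise.}
The numbers $b_j=R_j^\gamma/\Theta(R_{j-1}/5)$, $j\ge1$, are summable, because $\Theta$ is monotone and $(R_j)$ is geometric. For a constant $M$ chosen below, put
\[
\eps_i=M\sum_{j\ge i}2^{i-j}b_j,\qquad Q=\sum_{i\ge1}\eps_in_i^{-2\sigma}\,e_i\otimes e_i .
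\]
Then $\sum\eps_i<\infty$, so $\Tr(\Lambda^\sigma Q)<\infty$. For $i\le j$ we have $\eps_i\ge M2^{i-j}b_j$ and $(R_i/R_j)^\gamma\le4^{i-j}$. Therefore
\begin{equation}\label{cum}
\sum_{i\le j}\frac{R_i^\gamma}{\eps_i}\le\frac2M\,\Theta(R_{j-1}/5).
\end{equation}

\textbf{Step-III:} \emph{The subsolution.}
Choose $j_0$ with $t_{j_0}>0$ and $a_{j_0}^2n_{j_0}^2\ge\Tr Q$, and use the path above for $t\ge t_{j_0}$. For $t<t_{j_0}$, keep $z$ constant and continue $\rho$ along its tangent line. This preserves \eqref{room} with $j=j_0$. So \eqref{tubecond} holds with $m=0$ and $k=Q^{-1/2}z'$. Since $a_j^2n_j^{2+2\sigma}=R_j^\gamma$,
\[
\int_{I_j}\|k\|^2\,dt\le C\Big(\frac{R_j^\gamma}{\eps_j}+\frac{R_{j+1}^\gamma}{\eps_{j+1}}\Big),
\]
with $C$ independent of $M$ and $j_0$. For $M$ large, \eqref{cum} gives $\log E\le\frac12\Theta(R_j/5)$ on $I_j$. As $(b_j)$ is bounded, we also have $\rho^3\le a_j^6\le Ce^{\Theta(R_j/5)/2}$ there. By \eqref{far}, the subsolution of Lemma \ref{tube} satisfies $u\le Ce^{\Theta(\|y\|_\V)}$. It is positive at $(t,z(t))$ for $t_{j_0}\le t<T$.
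\end{proof}

\subsection{Stagnation layers}
A \emph{plane wave} is a field $e(\xi)=\sin(n\cdot\xi)\,\mathbf b$, where $n\in\mathbb Z^d\setminus\{0\}$ and $\mathbf b$ is a unit vector orthogonal to $n$. We write $x=n\cdot\xi$ and $\mu_n=\mu|n|^2$. On fields $\zeta(x)\mathbf b$ the convection and the pressure vanish, and $\G$ acts as
\[
\zeta\mapsto-\mu_n\zeta_{xx}+\alpha\zeta+\beta|\zeta|^{r-1}\zeta .
\]

\begin{theorem}\label{layer}
Assume that $\Tr(\Lambda Q)<\infty$ and that the range of $Q^{1/2}$ contains a plane wave. There is $C_*$ such that comparison fails for $F=0$ at growth $\exp(1+C_*\|y\|_\V^{\gamma_*})$.
\end{theorem}
This applies to single-mode noise, and to $Q=\Lambda^{-s}$ for every $s>1+d/2$.
\begin{proof}
Let $e=Q^{1/2}k_0$ be the plane wave. For a small $\eta\le1$, put
\[
\ell(t)=\eta\sqrt{T-t},\qquad a(t)=\ell^{-2/(r-1)} .
\]
We assume $\ell(0)\le\pi/12$. Observe that
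\begin{equation}\label{scale}
a^{r-1}=\ell^{-2},\qquad a^2\ell^{-4}=(a\ell^{-1/2})^{\gamma_*} .
\end{equation}

\textbf{Step-I:} \emph{A path with a layer.}
Let $s=\ell^{-1}\sin x$ and $\underline\zeta=a\tanh s$. On $0\le x\le\pi$, differentiation shows that $\underline\zeta_t$, $-\frac13\underline\zeta_{xx}$, $\underline\zeta$ and $\underline\zeta^r$ are each at most $a\ell^{-2}s$. So, with $M=1+3\mu_n+\alpha+\beta$, the function $\underline\zeta$ is a subsolution on $(0,\pi)$ of
\[
\zeta_t-\mu_n\zeta_{xx}+\alpha\zeta+\beta|\zeta|^{r-1}\zeta=Ma\ell^{-3}\sin x .
\]
Let $\zeta$ be the classical $2\pi$-periodic solution on $[0,T)$ with $\zeta(0)=\underline\zeta(0)$. It is odd in $x$, so it vanishes at $0$ and $\pi$. The maximum principle gives $\zeta\ge\underline\zeta$ on $[0,\pi]$. Hence
\begin{equation}\label{plateau}
\zeta\,\operatorname{sgn}(\sin x)\ge a/2\qquad\text{where }|\sin x|\ge\ell .
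\end{equation}
Put $z=\zeta\mathbf b$ and $k=Ma\ell^{-3}k_0$. Then $z'+\G(z)=Q^{1/2}k$.

\textbf{Step-II:} \emph{The path attracts at rate $\ell^{-2}$.}
Translation by $4\ell n/|n|^2$ maps the layer $\{|\sin x|<\ell\}$ into its complement. Since $\|w(\cdot+h)-w\|\le|h|\|\nabla w\|$, we get
\[
\|w\|^2\le32\ell^2\|\nabla w\|^2+3\int_{\{|\sin x|\ge\ell\}}|w|^2 .
\]
Combine this with \eqref{mono}, \eqref{scale} and \eqref{plateau}. There is $c_3>0$, independent of $\eta$, such that for small $\eta$
\[
(\G(y)-\G(z),w)\ge c_3\ell^{-2}\|w\|^2 .
\]
Take $m=2c_3\ell^{-2}$ and $\rho=N\ell$, with any $N\ge1$. The left side of \eqref{tubecond} is at least
\[
N\big(2c_3-\tfrac12\eta^2\big)\ell^{-1}-\Tr Q .
\]
Fix $\eta$, independently of $N$, so that this is nonnegative on $[0,T)$.

\textbf{Step-III:} \emph{The growth of $u$.}
Let $h=5\ell n/|n|^2$. By \eqref{plateau}, $|z(\cdot+h)-z|\ge a$ on the set where $x\in(-3\ell,-2\ell)$ modulo $2\pi$. This set has measure at least $\ell$. For $y\in\mathcal T_t$ it follows that
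\[
5\ell\|\nabla y\|\ge\|y(\cdot+h)-y\|\ge(a-2\sqrt N)\,\ell^{1/2}.
\]
So for $t$ close enough to $T$,
\begin{equation}\label{tubegrad}
\|\nabla y\|\ge R(t):=\tfrac1{10}a\ell^{-1/2}\qquad(y\in\mathcal T_t).
\end{equation}
Lemma \ref{tube} therefore applies. Moreover $\log E(t)\le C\int_0^ta^2\ell^{-6}\le Ca(t)^2\ell(t)^{-4}$. By \eqref{scale},
\begin{equation}\label{ubound}
u(t,\cdot)\le C_N\exp\big(C_*R(t)^{\gamma_*}\big),
\end{equation}
with $C_*$ independent of $N$. Since $u$ is bounded for $t$ away from $T$, the estimates \eqref{tubegrad} and \eqref{ubound} prove the theorem.
\end{proof}

\section{Tails of the enstrophy}\label{sec6}
A \emph{strong solution} of \eqref{spde} is an adapted process with paths in $C([0,T];\V)$ such that, almost surely, $Y(t)\in\V_2$ for a.e.\ $t$, $\G(Y)\in L^1(0,T;\Hs)$, and \eqref{spde} holds in $\Hs$. It is pathwise unique by \eqref{mono}. By \cite[Proposition 4.3]{GM1}, it exists for initial data in $\V$ and the $\V$-bounded control forces considered there, when $r>3$, or $r=3$ and $2\beta\mu\ge1$.

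\begin{theorem}\label{tails}
Assume Hypothesis \ref{hypQ}. Let $Y$ be a strong solution of \eqref{spde} with $Y(0)=y\in\V$, where $f$ is progressively measurable and bounded in $\Hs$. Put $Z=\sup_{t\le T}\|\nabla Y(t)\|$.
\begin{enumerate}
\item[(i)] As $R\to\infty$, $R^{-\gamma_\sigma}\log\Prob(\sup_{t\le T}\|Y(t)\|_\V>R)\to-\infty$.
\item[(ii)] If $f=0$ and the range of $Q^{1/2}$ contains a plane wave, then
\[
\liminf_{R\to\infty}R^{-\gamma_*}\log\Prob(Z\ge R)\ge-C_* .
\]
\item[(iii)] Let $r>3$, $f=0$, $y=0$ and $W(t)=b(t)e$, where $e$ is a plane wave and $b$ is a real Brownian motion of positive variance. Then (ii) applies, and also
\[
\limsup_{R\to\infty}R^{-\gamma_*}\log\Prob(Z\ge R)<0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{\textbf{Proof of (i):}}
Let $Y_\lambda$ solve $dY_\lambda=\Pi_\lambda(-\G(Y_\lambda)+f)\,dt+\Pi_\lambda dW$ with $Y_\lambda(0)=\Pi_\lambda y$. Apply It\^o's formula and \eqref{lyapineq} with $K=\sup\|f\|$. The process
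\[
\Psi(Y_\lambda(t))+K'(T-t)+c_2\int_0^t\Dis(Y_\lambda)
\]
is a nonnegative local supermartingale. So $Y_\lambda$ is global, $\mathbb E\int_0^T\Dis(Y_\lambda)\le C$, and
\begin{equation}\label{gal}
\Prob\Big(\sup_{t\le T}\|Y_\lambda(t)\|_\V>R\Big)\le(\Psi(y)+K'T)\,e^{-\Phi(R^2)} .
\end{equation}
By \eqref{mono},
\[
\tfrac12\tfrac d{dt}\|Y_\lambda-\Pi_\lambda Y\|^2\le C\|Y_\lambda-Y\|^2+\big(\|\G(Y_\lambda)\|+\|\G(Y)\|\big)\|\Pi_\lambda^\perp Y\| .
\]
Here $\sup_t\|\Pi_\lambda^\perp Y\|\to0$ almost surely, and $\int_0^T\|\G(Y_\lambda)\|$ is bounded in probability by \eqref{size}. Gronwall's inequality gives $Y_\lambda\to Y$ in $C([0,T];\Hs)$ in probability. By lower semicontinuity, \eqref{gal} holds for $Y$. Finally, \eqref{Phiint} and the monotonicity of $\Phi$ imply $R^{-\gamma_\sigma}\Phi(R^2)\to\infty$.

\medskip\noindent\emph{\textbf{Proof of (ii):}}
Take the subsolution $u$ of Theorem \ref{layer}, with $N$ so large that $u(0,y)>0$. For $t<T$, the function $u$ and its derivatives are bounded on $[0,t]\times\Hs$. It\^o's formula in $\Hs$ and Lemma \ref{tube} give $u(0,y)\le\mathbb E\,u(t,Y(t))$. By \eqref{tubegrad} and \eqref{ubound}, for $t$ near $T$,
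\[
u(0,y)\le C_Ne^{C_*R(t)^{\gamma_*}}\,\Prob(Z\ge R(t)).
\]
Since $R(t)$ takes all large values, (ii) follows.

\medskip\noindent\emph{\textbf{Proof of (iii):}}
By uniqueness, $Y=\zeta(t,x)\mathbf b$, where $\zeta$ is odd and $2\pi$-periodic in $x$, and
\[
d\zeta=(\mu_n\zeta_{xx}-\alpha\zeta-\beta|\zeta|^{r-1}\zeta)\,dt+\sin x\,db,\qquad\zeta(0)=0 .
\]
The path $b$ is H\"older continuous and the nonlinearity is $C^2$. By Schauder theory, $\zeta-b\sin x$ and its $x$-derivative are $C^{1,2}$. We work on $0\le x\le\pi$. Now let $\ell\le\frac12$ be a constant, and set
\[
a=\ell^{-2/(r-1)},\quad X=a\ell^{-2},\quad s=\frac{\sin x}\ell,\quad \tau(x)=\ell^2(1+s^2)^{-\theta},\quad G(x)=as(1+s^2)^{-\theta/2}.
\]
Then $\ell^4/2\le\tau(x)\le\ell^2$.

Extend $b$ by $0$ to negative times. Let $\Omega_\ell$ be the event that $|b(t)-b(t')|\le X\tau^{1/2}$ whenever $t,t'\le T$, $|t-t'|\le\tau$ and $\tau\in[\ell^4/2,\ell^2]$. A union bound over dyadic $\tau$ and a grid of times gives
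\begin{equation}\label{event}
\Prob(\Omega_\ell^c)\le C\ell^{-5}e^{-cX^2}.
\end{equation}
The rest of the argument is pathwise on $\Omega_\ell$, with constants independent of $\ell$.

\textbf{Step-I:} \emph{The barrier $G$.}
The function $S(s)=s(1+s^2)^{-\theta/2}$ is increasing, and
\[
S''(s)=-\theta s\big(3+(1-\theta)s^2\big)(1+s^2)^{-2-\theta/2}.
\]
Since $G''=a\ell^{-2}S''\cos^2x-asS'$, we obtain
\begin{equation}\label{Gprop}
G''\le0,\qquad G'\cot x\ge0,\qquad -G''+G^r\ge c\,a\ell^{-2}s(1+s^2)^{\theta/2}=c\,X\tau^{-1/2}\sin x .
\end{equation}
For the last inequality, use $-G''$ when $s\le1$, where $\cos^2x\ge\frac34$. Use $G^r$ when $s\ge1$, together with $r(1-\theta)=1+\theta$.

\textbf{Step-II:} \emph{We have $|\zeta|\le C_3G$.}
Following the idea of \cite{MW}, we regularize the noise before applying the maximum principle. Here the scale of regularization depends on $x$. Let $b_\tau(t)=\int b(t-\tau v)\chi(v)\,dv$, where $\chi\in C_c^\infty(0,1)$ has integral $1$. The kernels of the derivatives of $b_\tau$ have integral $0$. Hence, for $\tau\in[\ell^4/2,\ell^2]$,
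\[
|b-b_\tau|+\tau|\partial_tb_\tau|+\tau|\partial_\tau b_\tau|+\tau^2|\partial_\tau^2b_\tau|\le CX\tau^{1/2}.
\]
Put $U(t,x)=(b(t)-b_{\tau(x)}(t))\sin x$. We have $|(\log\tau)'|\le2\ell^{-1}\min\{s,1\}$ and $|(\log\tau)''|\le C\ell^{-2}$. Therefore
\[
|U|\le CX\tau^{1/2}\sin x=CG,\qquad |U_{xx}|\le CX\tau^{1/2}\ell^{-2}\sin x\le CX\tau^{-1/2}\sin x .
\]
The function $\zeta-U$ is $C^{1,2}$, vanishes on the parabolic boundary of $[0,T]\times[0,\pi]$, and satisfies
\[
(\partial_t-\mu_n\partial_x^2)(\zeta-U)+\alpha\zeta+\beta|\zeta|^{r-1}\zeta=\sin x\,\partial_tb_\tau+\mu_nU_{xx}.
\]
The right side has modulus at most $CX\tau^{-1/2}\sin x$. At a positive maximum of $\zeta-U-MG$, with $M$ large, we have $\zeta\ge(M-C)G$. The left side is then at least $-\mu_nMG''+\beta(M-C)^rG^r$. For $M$ large this contradicts \eqref{Gprop}. The same argument applies to $-\zeta$, and the claim follows.

\textbf{Step-III:} \emph{A derivative that does not see the noise.}
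The operator $\sin x\,\partial_x-\cos x$ annihilates $\sin x$. So $g=\zeta_x\sin x-\zeta\cos x$ is $C^{1,2}$, and it vanishes on the parabolic boundary. Using $g_x=(\zeta_{xx}+\zeta)\sin x$, one finds
\[
g_t=\mu_n\big(g_{xx}-2g_x\cot x-g\big)-\alpha g-\beta|\zeta|^{r-1}\big(rg+(r-1)\zeta\cos x\big).
\]
At a positive maximum of $g-C_3G$ we have $g_t\ge0$ and $g>|\zeta|$. By \eqref{Gprop}, we also have $g_{xx}\le0$ and $g_x\cot x\ge0$ there. The right side is then negative, a contradiction. The same argument for $-g$ gives $|g|\le C_3G$. Consequently
\[
|\zeta_x|\le\frac{2C_3G}{\sin x}=\frac{2C_3a}\ell(1+s^2)^{-\theta/2}.
\]
As $r>3$, we have $2\theta>1$, so $\int_0^\pi(1+s^2)^{-\theta}dx\le C\ell$. Thus $Z\le Ca\ell^{-1/2}$ on $\Omega_\ell$. By \eqref{scale}, $X^2=(a\ell^{-1/2})^{\gamma_*}$. Now \eqref{event} proves (iii).
\end{proof}

\appendix
\section{Agreement of the two definitions}
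In \cite[Definitions 5.7 and 5.9]{GM1}, the radial part of a test function is $h(s)=(1+s)^m$. The derivatives of $\varphi$ are uniformly continuous on each $[\eps,T-\eps]\times\Hs$, and maxima are global. We call such test functions \emph{polynomial}. Their derivatives are computed with $\Lambda$, as in the proofs in \cite{GM1}.

\begin{lemma}\label{agree}
Assume $\Tr(\Lambda Q)<\infty$. Let $u$ be weakly sequentially upper semicontinuous, with $u\le C(1+\|y\|_\V^k)$ for some $k$. If the condition of Definition \ref{defvisc} holds for polynomial test functions and global maxima, then $u$ is a subsolution.
\end{lemma}
The converse is immediate.
\begin{proof}
Let $u-\psi$ attain its maximum over $J\times B_R$ at $(t_0,y_0)$, and put $s_0=\|y_0\|_\V^2$. Choose a compact interval $J'\subset J$ around $t_0$, and $s_1\in(s_0,R^2)$. We make four changes to $\psi$, none of which affects it near $(t_0,y_0)$.
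\begin{itemize}
\item Multiply $\varphi$ by a cutoff in $(t,\|y\|^2)$ that equals $1$ on $J'\times B_R$.
\item Change $\hh$ outside $J'$ so that it is bounded away from $0$ and $\infty$.
\item Increase $h$ on $(s_1,R^2]$ and redefine it beyond $R^2$. Keep $h'>0$, make $h$ a polynomial for large $s$, and make it so large that $u-\psi\le(u-\psi)(t_0,y_0)$ for $\|y\|_\V\ge R$.
\item Add a nonnegative function of $t$ that vanishes near $t_0$ and is large outside $J'$.
\end{itemize}
The maximum is now global. Fix an integer $m$ so large that $(1+s)^{m-1}/h'(s)$ is nondecreasing, and let $h_\delta(s)=\delta(1+s)^m$.

First choose $\delta$ with $h_\delta'(s_0)=h'(s_0)$. Then $h_\delta-h$ is minimal at $s_0$. Replacing $h$ by $h_\delta-h_\delta(s_0)+h(s_0)$ gives a polynomial test function with a global maximum at $(t_0,y_0)$. Hence $y_0\in\V_2$.

Next choose $\delta$ so large that $\kappa=h_\delta-h$ and $\kappa'$ are positive. Extend $\kappa$ to a nonnegative nondecreasing $C^2$ function on $\R$. Because $y_0\in\V_2$, the function
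\[
S_\lambda(y)=\|y\|_\V^2-\|\Pi_\lambda^\perp(y-y_0)\|_\V^2=\|\Pi_\lambda y\|_\V^2+2(\Lambda\Pi_\lambda^\perp y_0,y)-\|\Pi_\lambda^\perp y_0\|_\V^2
\]
extends smoothly to $\Hs$. Let $\chi:\Hs\to[0,1]$ be a smooth radial cutoff with bounded support, equal to $1$ near $y_0$. Then
\[
\psi_\lambda=\varphi-\hh\,\chi\,\kappa(S_\lambda)+\hh\,h_\delta(\|y\|_\V^2)
\]
is a polynomial test function. The difference $\psi_\lambda-\psi=\hh\,[\kappa(\|y\|_\V^2)-\chi\kappa(S_\lambda)]$ is nonnegative and vanishes at $y=y_0$. So $u-\psi_\lambda$ has a global maximum at $(t_0,y_0)$. There $\psi_\lambda$ and $\psi$ have the same time derivative and gradient, while
\[
\Tr(QD^2\psi_\lambda)-\Tr(QD^2\psi)=2\hh(t_0)\kappa'(s_0)\Tr(\Pi_\lambda^\perp\Lambda Q)\to0\quad\text{as }\lambda\to\infty .
\]
The subsolution inequality for $\psi$ follows.
\end{proof}

\end{document}
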